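# On the misfitting probabilities of order selection criteria for infinite variance autoregressions with many candidate lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lag selection by a penalized Whittle (Yule–Walker) criterion for a causal autoregression of finite order. The innovations are i.i.d. and symmetric, with tails of order $x^{-\alpha}$, $0<\alpha<2$. We determine the probability of selecting a wrong model up to constant factors. The bounds are uniform in the maximal lag $m$, which may take any value above the true order up to the sample size $n$, and in the penalization rate, up to a small multiple of $n$. It follows that AIC is weakly consistent over nested models if and only if $m=o(n)$, and over all subsets of lags if and only if $m=o(n^{1-\alpha/2}/\log n)$. When all orders up to $n$ compete, BIC errs with probability of order $1/\log n$, and almost surely it errs infinitely often. The upper bounds rest on a deterministic evaluation of the misfitting sets whose constants do not depend on $m$.

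## 1 Introduction and notations

Let $X_1,\dots,X_n$ be observations of the causal autoregression
$$X_t=\sum_{j=1}^p\theta_{0,j}X_{t-j}+\varepsilon_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}.$$
The polynomial $\phi(z)=1-\sum_j\theta_{0,j}z^j$ has degree $p\ge0$ and no zero in the closed unit disc, and $\psi=1/\phi$. Our probabilistic results use the following assumption.

**(S)** The $\varepsilon_t$ are i.i.d. and symmetric, and for some $\alpha\in(0,2)$ and $\kappa\ge1$,
$$\kappa^{-1}v^{-\alpha}\le \mathbb P(|\varepsilon_1|>v)\le\kappa v^{-\alpha},\qquad v\ge1 .$$

This covers the non-Gaussian symmetric stable laws and the Student laws with fewer than two degrees of freedom. No density is required.

Integrals and norms $\|\cdot\|_k$ refer to the uniform probability on the unit circle, and $\|\cdot\|=\|\cdot\|_2$. Put $x(z)=\sum_{t=1}^nX_tz^t$. The Yule–Walker residual sum of squares of a set of lags $P$ is
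$$\hat\sigma^2(P)=\min\Big\{\|qx\|^2:\ q(z)=1-\sum_{j\in P}\theta_jz^j,\ \theta_j\in\mathbb R\Big\}.$$
Given a rate $c_n>0$, the selected model $\hat P_n$ is any minimizer of
$$U_n(P)+\frac{c_n}{n}|P|,\qquad\text{where}\quad U_n(P)=\frac{\hat\sigma^2(P)}{\|x\|^2}\quad\text{or}\quad U_n(P)=\log\hat\sigma^2(P). \tag{1}$$
If $x=0$ the choice is arbitrary. The first form of $U_n$ is that of Guyon and Yao [8, Section 4.4.2]. The second gives AIC for $c_n=2$ and BIC for $c_n=\log n$. All our results hold for both forms.

For a maximal lag $m=m_n>p$ we consider two searches.

- In the *subset search*, $P$ is any subset of $\{1,\dots,m\}$, and the true model is $P_0=\{j:\theta_{0,j}\ne0\}$.
- In the *nested search*, $P=\{1,\dots,k\}$ with $0\le k\le m$, and the true model is $P_0=\{1,\dots,p\}$.

As in [8], the underfitting, overfitting and misfitting sets are
$$M_n^-=\{\hat P_n\not\supseteq P_0\},\qquad M_n^+=\{\hat P_n\supsetneq P_0\},\qquad M_n=M_n^-\cup M_n^+ .$$

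For the subset search with fixed $m$, Proposition 11 of [8] states that $\mathbb P(M_n)\to0$ when
$$\frac{c_n}{n}\to0\qquad\text{and}\qquad\Big(\frac n{\log n}\Big)^{1/\alpha}\Big(\frac{c_n}n\Big)^{1/2}\to\infty . \tag{2}$$
No rate is given there. Our aim is to find how far this proposition can be improved. Under (S) we obtain matching upper and lower bounds for $\mathbb P(M_n)$, valid for all $p<m\le n$ and all $c_n$ up to a small multiple of $n$ (Theorem 2). Among rates $c_n=o(n)$, they show that (2) cannot be weakened, and they determine exactly how many lags each search can afford.

Consistent order selection with infinite variance goes back to Bhansali [2] and Knight [10]. The closest result we know is Knight's: nested AIC is weakly consistent, and remains so for $m_n=O(n^\delta)$ with $\delta<1-\alpha/2$. Knight works with stable domains of attraction, so he does not need symmetry and allows slowly varying factors in the tails. Under (S) we replace his range by the necessary and sufficient condition $m_n=o(n)$. The exponent $1-\alpha/2$ turns out to be critical for the subset search instead.

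The role of pairs of large innovations, and the logarithm in (2), come from the limit theory of Davis and Resnick [5] for fixed lags. For polynomially growing maximal orders with finite variance, see Jirak [9]. Strong consistency without a prior bound on the order was proved for BIC and finite Markov chains by Csiszár and Shields [4], and for penalties of order $\log\log n$ in i.i.d. models by Gassiat and van Handel [6]. Theorem 6 shows that the analogous statements fail here.

Section 2 gives the deterministic evaluation of the misfitting sets. Section 3 contains the two-sided probability bounds, and Section 4 treats almost sure behaviour. The longer proofs are in the appendices.

Throughout, $C$ denotes a positive constant which may change from line to line and, unless stated otherwise, depends only on $\theta_0,\alpha,\kappa$. We write $A\asymp B$ for $C^{-1}B\le A\le CB$, and $\log^-y=\max(-\log y,0)$. Put $\gamma_0(j)=\sum_i\psi_i\psi_{i+|j|}$, and fix $\rho\in(0,1)$ with $|\psi_j|+|\gamma_0(j)|\le C\rho^j$ for $j\ge0$.

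## 2 Evaluation of the misfitting sets

In this section $X_1,\dots,X_n$ are arbitrary real numbers, not all zero, and constants depend only on $\theta_0$. Define
$$r=\phi x,\qquad I=\frac{|r|^2}{\|r\|^2},\qquad T_n(j)=\frac1{\|r\|^2}\sum_{t=1}^{n-|j|}X_tX_{t+|j|}.$$
Then $\|r\|\asymp\|x\|$, and the numbers $T_n(j)-\gamma_0(j)$ are the Fourier coefficients of $(I-1)|\psi|^2$. Set
$$h_L(z)=\sum_{|j|\le L}\big(T_n(j)-\gamma_0(j)\big)z^j,\qquad \Lambda=1+\|\log^-I\|,\qquad H_L=\Lambda\,\|h_L\|_4^2 .$$
Finally, let $G_K=\log\big(\|r\|^2/\hat\sigma^2(\{1,\dots,K\})\big)$. This is nondecreasing in $K$ and nonnegative for $K\ge p$.

### 2.1 Main result

**Theorem 1 (Evaluation uniform in the dimension).** *There are $C,\delta,\eta>0$, depending only on $\theta_0$, such that*
$$G_K\le CH_{2K}\qquad\text{for all }K>p, \tag{3}$$
*and such that the following hold whenever $m>p$ and $c_n\le\eta n$.*

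*(i) For the subset search,*
$$M_n^-\subseteq\{H_{2m}\ge\delta\},\qquad M_n^+\subseteq\{H_{2m}\ge\delta c_n/n\}.$$

*(ii) For the nested search, with $K$ running over the powers of two in $(p,2m)$,*
$$M_n^-\subseteq\{H_{2p+2}\ge\delta\},\qquad M_n^+\subseteq\bigcup_K\{H_{2K}\ge\delta Kc_n/n\}.$$

**Comment.** Part (i) has the form of Theorems 1 and 2 of [8], with $H_{2m}$ in place of the squared Euclidean distance between $T_n$ and $\gamma_0$. The constants in [8] depend on $m$, and their overfitting bound involves inverse Hessians. Inequality (3) needs no lower bound on the smallest eigenvalue of the sample covariance matrix. Small eigenvalues are paid for only through $\Lambda$, and this is what lets $m$ be as large as $n$.

### 2.2 Proof

We use the classical link between prediction errors, Toeplitz determinants and orthogonal polynomials [7], and a Jensen inequality for traces in the manner of Berezin [1].

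**Step 1. A trace inequality.** Let $\varphi_0,\varphi_1,\dots$ be the real orthonormal polynomials for $\langle f,g\rangle_0=\int f\bar g|\psi|^2$. For $k\ge p$ we may take $\varphi_k(z)=z^k\phi(1/z)$. Indeed, this polynomial has norm one, and its product with $z^j$, $j<k$, is $\int z^{k-j}\psi=0$. So for $k\ge p$, $\varphi_k$ is monic and $|\varphi_k\psi|=1$. In particular $\sum_{k<L}|\varphi_k\psi|^2\le CL$.

For a real bounded function $f$, let $A_L(f)$ be the Hermitian matrix $\big(\int f\varphi_k\bar\varphi_l|\psi|^2\big)_{0\le k,l<L}$. Its eigenvalues are $\int f|u_i\psi|^2$, where $(u_i)$ is a suitable orthonormal basis of the polynomials of degree less than $L$. Each $|u_i\psi|^2$ is a probability density, and $\sum_i|u_i|^2=\sum_{k<L}|\varphi_k|^2$. Jensen's inequality therefore gives, for convex $F\ge0$,
$$\operatorname{tr}F(A_L(f))\le CL\int F(f). \tag{4}$$

**Step 2. Proof of (3).** The matrix $A_L=A_L(I)$ is the Gram matrix of the functions $\varphi_kx/\|r\|$, $k<L$. For $k>p$, the ratio $\det A_{k+1}/\det A_k$ is thus the minimum of $\|qx\|^2/\|r\|^2$ over real monic $q$ of degree $k$. Reversing the coefficients of $q$ does not change $|q|$ on the circle, so this ratio equals $e^{-G_k}$. The diagonal entries of index $k\ge p$ equal $\int I=1$.

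With $F(y)=y-1-\log y\ge0$, it follows that
$$KG_K\le\sum_{k=K}^{2K-1}G_k=\operatorname{tr}F(A_{2K})-\operatorname{tr}F(A_K)\le\operatorname{tr}F(A_{2K}).$$
Treating $y\ge1/2$ and $y<1/2$ separately, we see that $F(y)\le4(y-1)^2(1+\log^-y)$. By the Cauchy–Schwarz inequality,
$$KG_K\le4\big[\operatorname{tr}(A_{2K}-\mathrm{Id})^4\big]^{1/2}\big[\operatorname{tr}(\mathrm{Id}+\log^-A_{2K})^2\big]^{1/2}.$$
For $k,l<2K$, the product $\varphi_k\bar\varphi_l$ has frequencies of modulus less than $2K$. Hence
$$A_{2K}-\mathrm{Id}=A_{2K}(I-1)=A_{2K}(h_{2K}|\phi|^2).$$
Apply (4) to the convex functions $y^4$ and $(1+\log^-y)^2$. The two traces are at most $CK\|h_{2K}\|_4^4$ and $CK\Lambda^2$, which proves (3).

**Step 3. Overfitting.** Put $D(P)=(\hat\sigma^2(P_0)-\hat\sigma^2(P))/\|r\|^2$. Since $\hat\sigma^2(P_0)\le\|r\|^2\asymp\|x\|^2$, both forms of $U_n$ satisfy, for some constant $C_0$,
$$C_0^{-1}D(P)\le U_n(P_0)-U_n(P)\le C_0G_K,\qquad P_0\subseteq P\subseteq\{1,\dots,K\}. \tag{5}$$
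In the subset search, overfitting forces $C_0G_m\ge c_n/n$. In the nested search, suppose that an order $k>p$ is selected, and let $K$ be the power of two in $[k,2k)$. Then
$$C_0G_K\ge\frac{(k-p)c_n}{n}\ge\frac{Kc_n}{2(p+1)n}.$$
In both cases (3) gives the stated inclusion.

**Step 4. Underfitting.** Take $K=m$ for the subset search and $K=p+1$ for the nested search, and normalize $\|r\|=1$. Suppose that $M_n^-$ occurs while $G_K<\delta'\le1$. Let $q$ be the polynomial fitted in $\hat P_n$, and write $q-\phi=\sum_{i=1}^Kd_iz^i$. Put $t_i=\|\sum_{l\ge i}d_lz^lx\|$.

Since $U_n(\hat P_n)\le U_n(P_0)+p\eta$, we have $\|qx\|^2\le1+C\eta$ for $\eta\le1$. The projection of $r$ on the span of $zx,\dots,z^Kx$ has squared norm $1-e^{-G_K}\le\delta'$. Thus $\|qx\|^2\ge1-2t_1\sqrt{\delta'}+t_1^2$, and so $t_1\le C(\sqrt{\delta'}+\sqrt\eta)$.

Factoring out $d_iz^i$ shows that $t_i\ge|d_i|e^{-G_K/2}$. Also $t_{i+1}\le t_i+|d_i|\,\|x\|$. By induction, $|d_i|\le C(\sqrt{\delta'}+\sqrt\eta)$ for all $i\le p$.

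But $\hat P_n$ omits some $j\le p$ with $\theta_{0,j}\ne0$, and then $d_j=\theta_{0,j}$. This is impossible if $\delta'$ and $\eta$ are small. Hence $M_n^-\subseteq\{G_K\ge\delta'\}$, and (3) concludes the proof. ∎

## 3 Upper and lower bounds for the misfitting probabilities

Define
$$\ell(u)=u^{-\alpha/2}\log(e/u)\quad(0<u\le1),\qquad \ell(u)=u^{-2}\quad(u\ge1).$$
This function is decreasing and satisfies $\ell(u/2)\le4\ell(u)$. A constant factor in its argument therefore changes it by at most a constant factor.

### 3.1 Main results

**Theorem 2 (Order of the misfitting probability).** *Assume (S). There are $\eta>0$ and $n_0$, depending only on $\theta_0,\alpha,\kappa$, such that the following hold for all $n\ge n_0$, $p<m\le n$ and $0<c_n\le\eta n$.*

*(i) For the subset search,*
$$\mathbb P(M_n)\asymp\min\Big\{1,\ \frac mn\,\ell\Big(\frac{c_n}n\Big)\Big\},\qquad \mathbb P(M_n^-)\le\frac{Cm}n .$$

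*(ii) For the nested search, with $m_*=\min(m,n/c_n)$,*
$$\mathbb P(M_n)\asymp\min\Big\{1,\ \frac{m_*}n\,\ell\Big(\frac{m_*c_n}n\Big)\Big\},\qquad \mathbb P(M_n^-)\le\frac Cn .$$
*In particular, $\mathbb P(M_n)\asymp1/c_n$ when $m\ge n/c_n$.*

Weak consistency means that $\mathbb P(M_n)\to0$. The next statement is read off directly from Theorem 2.

**Corollary 3.** *Assume (S), $p<m_n\le n$ and $c_n/n\to0$. The subset search is weakly consistent if and only if*
$$m_n=o\Big(\frac{n^{1-\alpha/2}c_n^{\alpha/2}}{\log(n/c_n)}\Big). \tag{6}$$
*The nested search with $m_n=n$ is weakly consistent if and only if $c_n\to\infty$. For the two classical rates, the necessary and sufficient conditions are as follows.*

| Rate | Subset search | Nested search |
|---|---|---|
| AIC, $c_n=2$ | $m_n=o(n^{1-\alpha/2}/\log n)$ | $m_n=o(n)$ |
| BIC, $c_n=\log n$ | $m_n=o\big((n/\log n)^{1-\alpha/2}\big)$ | no restriction |

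**Comments.**

(i) For fixed $m$, condition (6) is the second condition in (2). To see this, put $s=(c_n/n)^{\alpha/2}$. The two conditions read $\log(1/s)=o(ns)$ and $\log n=o(ns)$. Each implies $ns\to\infty$, and their left sides differ by $\log(ns)$.

(ii) Suppose that $c_n/n\to0$ and, for the subset search, that $m_n/n\to0$. Then $\mathbb P(M_n^-)=o(\mathbb P(M_n))$, so Theorem 2 also gives the exact order of $\mathbb P(M_n^+)$. We do not claim that the bounds on $\mathbb P(M_n^-)$ are sharp.

(iii) The proof explains the gap between the two searches. Two large innovations at distance $j$ make lag $j$ look useful. The subset search can add this lag for the price of one parameter, whereas the nested search must pay for $j-p$.

### 3.2 Proof

Let $V=\sum_{t=p+1}^n\varepsilon_t^2$ and $\Omega=\{V\ge1\}$. Then $\mathbb P(\Omega^c)\le(1-1/\kappa)^{n-p}\le C/n$. For $p<t\le n$ the coefficient of $z^t$ in $r$ is $\varepsilon_t$, so $\|r\|\ge1$ on $\Omega$. We need two estimates, proved in Appendices A and B.

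**Proposition 4.** *Under (S), for $n\ge n_0$, $L\ge1$ and $u>0$,*
$$\mathbb P(H_L\ge u,\ \Omega)\le C\,\frac Ln\,\ell(u).$$

**Proposition 5.** *Under (S), there is $u_0>0$ such that for $n\ge n_0$, $p<K\le n$ and $0<u\le u_0$,*
$$\mathbb P\Big(\max_{p<j\le K}D(P_0\cup\{j\})>u,\ \Omega\Big)\ge C^{-1}\min\Big\{1,\frac Kn\,\ell(u)\Big\}.$$

**Proof of Theorem 2.** The upper bounds in (i), and the underfitting bound in (ii), follow from Theorem 1 and Proposition 4. The term $\mathbb P(\Omega^c)$ is absorbed because all the stated bounds are at least of order $1/n$.

For overfitting in (ii), put $u_K=Kc_n/n$ and $u_*=m_*c_n/n=\min(1,mc_n/n)$. Summing over the powers of two $K<2m$ gives
$$\mathbb P(M_n^+\cap\Omega)\le\frac C{c_n}\sum_Ku_K\ell(u_K)\le\frac C{c_n}u_*\ell(u_*)=C\,\frac{m_*}n\,\ell(u_*).$$
The second inequality holds because $u\ell(u)$ equals $u^{1-\alpha/2}\log(e/u)$ for $u\le1$ and $1/u$ for $u\ge1$.

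For the lower bound in (i), apply Proposition 5 with $K=m$ and $u=C_0c_n/n$, which is at most $u_0$ if $\eta$ is small. By (5), on the event in that proposition some model $P_0\cup\{j\}$ strictly beats $P_0$.

For the lower bound in (ii), take
$$K=\min\{m,\lfloor u_0n/(C_0c_n)\rfloor\},\qquad u=C_0Kc_n/n\le u_0 .$$
If $\eta$ is small, then $K>p$ and $K\asymp m_*$. On the event in Proposition 5 we have $D(\{1,\dots,K\})>u$. By (5), order $K$ then strictly beats order $p$. ∎

## 4 Failure of strong consistency without a bound on the order

For fixed $m$, Theorem 2 and the Borel–Cantelli lemma show that BIC is almost surely eventually correct along the sample sizes $n=2^k$. Even this is lost when all orders compete.

**Theorem 6.** *Assume (S). Consider the nested search with $m_n=n$ and a nondecreasing rate $c_n>0$ with $c_n/n\to0$. Then*
$$\mathbb P\big(\hat P_{2^k}\ne P_0\text{ for infinitely many }k\big)=
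\begin{cases}0&\text{if }\sum_n1/(nc_n)<\infty,\\ 1&\text{if }\sum_n1/(nc_n)=\infty.\end{cases}$$
*In particular, no constant multiple of $\log n$ or of $\log\log n$ gives a strongly consistent criterion.*

The proof is in Appendix C. In the convergent case we make no claim about the sample sizes between the powers of two.

## A Proof of Proposition 4

We use three classical results.

- *Bonami's inequality* [3]. If $Y$ is a polynomial of degree at most two in independent symmetric signs, with complex coefficients, then $\mathbb E|Y|^8\le C(\mathbb E|Y|^2)^4$.
- *M. Riesz's theorem* [13, Ch. VII]. The operators $\Pi_L$ which keep the Fourier coefficients of index $|j|\le L$ are uniformly bounded on $L^4$.
- *The Kolmogorov–Rogozin inequality* [12, Ch. 2]. Let $\mathcal Q(Y;v)=\sup_b\mathbb P(b\le Y\le b+v)$. For independent real $Y_k$,
$$\mathcal Q\Big(\sum_k Y_k;v\Big)\le C\Big(\sum_k\big(1-\mathcal Q(Y_k;v)\big)\Big)^{-1/2}.$$

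**Step 1. Notation and edge terms.** Put $a=n^{1/\alpha}$ and $y_t=\varepsilon_t^2/a^2$. By (S),
$$\mathbb P(y_t>v)\le\frac{\kappa}{n}v^{-\alpha/2}\quad(v>0),\qquad \mathbb P(y_t>v)\ge\frac1{\kappa n}v^{-\alpha/2}\quad(v\ge a^{-2}). \tag{7}$$
Let $J=\{p+1,\dots,n\}$ and write $r=w+r_e$, where $w=\sum_{t\in J}\varepsilon_tz^t$. The edge term $r_e$ has at most $2p$ nonzero coefficients, all outside $J$. They are fixed linear combinations of the first $p$ and the last $p$ observations. Therefore $\|r\|^2=V+\|r_e\|^2$ and $\|r_e\|_\infty\le C\|r_e\|$. By the Cauchy–Schwarz inequality,
$$\|r_e\|^2\le\sum_{s\le n}\beta_s\varepsilon_s^2,\qquad \beta_s=C\big(\rho^{n-s}+\rho^{p-s}\mathbf 1_{s\le p}\big).$$
Put $\beta_s'=\beta_s+\mathbf 1_{s\in J}$ and $W=\sum_{s\le n}\beta'_sy_s$, so that $\|r\|^2\le a^2W$. By (7) and the subadditivity of $y\mapsto1\wedge y$,
$$\mathbb P(W>v)\le\sum_s\mathbb E\big[1\wedge(\beta_s'y_s/v)\big]\le Cv^{-\alpha/2}. \tag{8}$$

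Let $\mathcal F$ be the $\sigma$-field generated by all the $|\varepsilon_t|$. Given $\mathcal F$, the signs are independent and symmetric. On $\Omega$ define the $\mathcal F$-measurable variables
$$Q_L=\sum_{\substack{s,t\in J\\ s<t}}\rho^{(t-s-L)_+}\frac{\varepsilon_s^2\varepsilon_t^2}{V^2},\qquad B=1\wedge\sum_{s\le n}\frac{\beta_s\varepsilon_s^2}V .$$
Both lie in $[0,1]$, and $\|r_e\|^2/\|r\|^2\le B$.

**Step 2. A conditional moment of $h_L$.** We have $h_L=\Pi_L\big((I-1)|\psi|^2\big)$. Expanding $|w+r_e|^2$ and applying Riesz's theorem to the terms containing $r_e$ gives
$$\|h_L\|_4\le\frac1V\big\|\Pi_L\big(|\psi|^2(|w|^2-V)\big)\big\|_4+C\sqrt B\Big(1+\frac{\|w\|_4}{\sqrt V}\Big).$$
The function in the first norm on the right is $\sum_{s<t}\varepsilon_s\varepsilon_tf_{t-s}$, with $s,t\in J$ and
$$f_d=\Pi_L\big(|\psi|^2(z^d+z^{-d})\big),\qquad\|f_d\|_\infty\le2\sum_{|j|\le L}|\gamma_0(j-d)|\le C\rho^{(d-L)_+}.$$
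Apply Bonami's inequality at each point of the circle, to this function and to $w$. Since $\|\cdot\|_4\le\|\cdot\|_8$, we obtain on $\Omega$
$$\mathbb E\big[\|h_L\|_4^8\mid\mathcal F\big]\le C(Q_L+B)^4. \tag{9}$$

**Step 3. An auxiliary lemma.** The factor $\Lambda$ is controlled by the following lemma, proved at the end of this appendix.

**Lemma 7.** *For $n\ge n_0$ and any indices $s,t$,*
$$\mathbb E\Big[\mathbf 1_\Omega\int\big(\log^-(|r|/a)\big)^4\ \Big|\ \varepsilon_s,\varepsilon_t\Big]\le C .$$

On $\Omega$ put $\bar\Lambda=\mathbb E[\Lambda^4\mid\mathcal F]^{1/4}\ge1$ and $Z=1\vee(a^2/V)$. We have $\log^-I\le\log(e+W)+2\log^-(|r|/a)$. Lemma 7, and (8) for the sum with the terms $s,t$ removed, give
$$\mathbb E[\mathbf 1_\Omega\bar\Lambda^4\mid y_s,y_t]\le C\log^4(e+y_s+y_t).$$
On $\Omega$ we have $Z\le a^2$. For $1\le v\le a^2$, the event $Z>v$ forces $y_i<1/v$ for every $i\in J$. By (7), its probability given $y_s,y_t$ is at most $\exp(-v^{\alpha/2}/(2\kappa))$. Hence $\mathbb E[\mathbf 1_\Omega Z^4\mid y_s,y_t]\le C$, and
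$$\mathbb E[\mathbf 1_\Omega Z^2\bar\Lambda^2\mid y_s,y_t]\le C\log^2(e+y_s+y_t). \tag{10}$$

**Step 4. Summation over pairs.** Define a measure on $[0,\infty)$ by $\nu(A)=\mathbb E[\log^2(e+y_1);\,y_1\in A]$, and write $\bar y=1\wedge y$. A dyadic decomposition and (7) give
$$\nu((v,\infty))\le Cn^{-1}(v^{-\alpha/2}+v^{-\alpha/4}).$$
Integrating this bound, we get for $b>0$
$$\int(1\wedge by)\,d\nu\le\frac Cn\big(b^{\alpha/2}+b^{\alpha/4}\big),\qquad \int(1\wedge b\bar y)\,d\nu\le\frac Cn\big(b\wedge b^{\alpha/2}\big). \tag{11}$$
For $b\le1$ the second bound follows from the first at $b=1$, by linearity. Now apply the second bound in the variable $y'$, and split according to $2^{-i-1}<\bar y\le2^{-i}$:
$$\iint(1\wedge b\bar y\bar y')\,d\nu\,d\nu\le\frac C{n^2}\sum_{i\ge0}2^{i\alpha/2}\big[(b2^{-i})\wedge(b2^{-i})^{\alpha/2}\big]\le\frac C{n^2}\,b^{\alpha/2}\log(e+b). \tag{12}$$

Let $0<u\le1$. Since $\varepsilon_s^2/V\le Z\bar y_s$ for $s\in J$,
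$$1\wedge\frac{Q_L}u\le Z^2\sum_{\substack{s,t\in J\\ s<t}}1\wedge\frac{\rho^{(t-s-L)_+}\bar y_s\bar y_t}u,\qquad 1\wedge\frac Bu\le Z^2\sum_{s\le n}1\wedge\frac{\beta_sy_s}u .$$
Multiply by $\mathbf 1_\Omega\bar\Lambda^2$ and take expectations term by term. In the first sum use (10), the bound $\log(e+y_s+y_t)\le2\log(e+y_s)\log(e+y_t)$, and (12). In the second use (10) with $s=t$, and (11). Since $\sum_{s<t}\rho^{\alpha(t-s-L)_+/2}\le CnL$ and $\sum_s\beta_s^{\alpha/4}\le C$, we find
$$\mathbb E\Big[\mathbf 1_\Omega\bar\Lambda^2\Big(1\wedge\frac{Q_L}u\Big)\Big]\le C\frac Ln\ell(u),\qquad \mathbb E\Big[\mathbf 1_\Omega\bar\Lambda^2\Big(1\wedge\frac Bu\Big)\Big]\le\frac Cnu^{-\alpha/2}. \tag{13}$$

**Step 5. Conclusion.** By (9) and the Cauchy–Schwarz inequality, $\mathbb E[H_L^2\mid\mathcal F]\le C\bar\Lambda^2(Q_L+B)^2$ on $\Omega$. Hence
$$\mathbb P(H_L\ge u\mid\mathcal F)\le C\bar\Lambda^2\Big(1\wedge\frac{(Q_L+B)^2}{u^2}\Big).$$
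For $u\le1$, the bracket is at most $(1\wedge Q_L/u)+(1\wedge B/u)$, and (13) applies. For $u\ge1$, it is at most $2u^{-2}(Q_L+B)$, and we use (13) with $u=1$. ∎

**Proof of Lemma 7.** Logarithmic integrability of Fourier series with independent signs is a theorem of Nazarov, Nishry and Sodin [11]. Here the edge coefficients of $r$ depend on the other coefficients, so we give a direct argument.

We begin with an elementary fact. If $f$ is a polynomial of degree at most $N$ with $\|f\|\ge1$, then
$$\int\exp\Big(\frac{\log^-|f|}{2N}\Big)\le C. \tag{14}$$
To see this, write $f=b\prod_i(z-R_i\zeta_i)$ with $R_i\ge0$ and $|\zeta_i|=1$. Then $|b|\prod_i(1+R_i)\ge1$, and on the circle
$$|z-R\zeta|^2=(1-R)^2+R|z-\zeta|^2\ge\tfrac14(1+R)^2|z-\zeta|^2 .$$
Thus $\log^-|f|\le\sum_i\log(2/|z-\zeta_i|)$. Now (14) follows from convexity and the integrability of $|z-1|^{-1/2}$.

Let $z$ be uniform on the circle and independent of the innovations. All probabilities below are conditional on $\varepsilon_s,\varepsilon_t$. We have $r=\sum_{k\le n}\varepsilon_k\chi_k$, where
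$$\chi_k(z)=\phi(z)\sum_{i=k\vee1}^n\psi_{i-k}z^i,\qquad |\chi_k(z)-z^k|\le C\rho^{n/2}\quad(1\le k\le n/2).$$

*Moderately small values.* Fix $z$. For $n$ large, either $|\operatorname{Re}\chi_k(z)|\ge1/2$ for at least $n/5$ indices $k\in[1,n/2]\setminus\{s,t\}$, or the same holds for the imaginary parts. Suppose the former, the other case being identical.

An interval of length $2v$ misses one of the half-lines $(v,\infty)$ and $(-\infty,-v)$. So for these $k$ and $v\ge1$,
$$1-\mathcal Q(\varepsilon_k\operatorname{Re}\chi_k(z);2v)\ge\tfrac12\mathbb P(|\varepsilon_1|>2v)\ge C^{-1}v^{-\alpha}.$$
The Kolmogorov–Rogozin inequality yields
$$\mathbb P(|r(z)|\le v)\le C(v/a)^{\alpha/2},\qquad v\ge1. \tag{15}$$

*Very small values.* Let $N=\lceil\log^2n\rceil$ and $\xi=e^{-N^2}$. Choose $N$ consecutive indices $k_0,\dots,k_0+N-1$ in $[1,n/2]\setminus\{s,t\}$. Form $r'$ by replacing the corresponding innovations by independent copies $\varepsilon_k'$. Given $z$ and the remaining innovations, $r(z)$ and $r'(z)$ are i.i.d. Therefore
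$$\mathbb P(|r(z)|\le\xi)^2\le\mathbb P(|r(z)-r'(z)|\le2\xi).$$
Let $f=\sum_k(\varepsilon_k-\varepsilon_k')z^{k-k_0}$. For $n$ large,
$$|r-r'-z^{k_0}f|\le C\rho^{n/2}\sqrt N\,\|f\|\le\xi\|f\|.$$
Each coefficient of $f$ exceeds one in modulus with probability at least $1/(2\kappa)$, so $\mathbb P(\|f\|<1)\le e^{-N/(2\kappa)}$. If $\|f\|\ge1$, then $|r-r'|\le2\xi$ implies $|f|\le3\xi\|f\|$. By (14) applied to $f/\|f\|$, this holds on a set of $z$ of measure at most $Ce^{-N/2}$. Hence
$$\mathbb P(|r(z)|\le\xi)\le Ce^{-N/C}. \tag{16}$$

Finally put $Y=\log^-(|r(z)|/a)$, and split $\mathbb E[\mathbf 1_\Omega Y^4]$ into three parts.

- On $\{|r(z)|>1\}$, (15) gives $Y$ an exponential tail, so the contribution is bounded.
- On $\{\xi<|r(z)|\le1\}$, the contribution is at most $Cn^{-1/2}(\log a+N^2)^4$, again by (15).
- On $\{|r(z)|\le\xi\}$, recall that $\|r\|\ge1$ on $\Omega$, so (14) gives $\mathbb E[\mathbf 1_\Omega Y^8]\le Cn^8$. By (16) and the Cauchy–Schwarz inequality, the contribution is at most $Cn^4e^{-N/C}$.

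All three are bounded uniformly in $n$. ∎

## B Proof of Proposition 5

We keep the notation of Appendix A and work on $\Omega$. Put $\mu=(K/n)\ell(u)$.

It suffices to treat the case $\mu\le1$. Indeed, the event in the proposition shrinks when $u$ increases or $K$ decreases. If $\mu>1$, increase $u$ until $\mu=1$ or $u=u_0$. In the latter case decrease $K$ until $\mu\in[1/2,1]$, which is possible with $K>p$ once $n\ge(p+1)\ell(u_0)$. Note that $\mu\le1$ implies $u\ge a^{-2}$.

**Step 1. Linearization.** For real polynomials put $\langle f,g\rangle_n=\int f\bar g|\psi|^2I$, and let $|f|_1$ be the sum of the moduli of the coefficients of $f$. Let
$$\tau_K=\max_{|i|\le K}|T_n(i)-\gamma_0(i)|\le\|h_K\|_4 .$$
For polynomials of degree at most $K$,
$$|\langle f,g\rangle_n-\langle f,g\rangle_0|\le\tau_K|f|_1|g|_1 .$$
Let $E$ be the span of the $z^i$, $i\in P_0$, and let $\hat\phi\in\phi+E$ be the polynomial fitted in $P_0$. Since $\langle z^i,\phi\rangle_0=0$ for $i\ge1$, the normal equations show that, when $\tau_p$ is below a small constant,
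$$|\hat\phi-\phi|_1\le C\tau_p,\qquad \frac{\hat\sigma^2(P_0)}{\|r\|^2}=1+\langle\hat\phi-\phi,\phi\rangle_n\ge1-C\tau_p^2. \tag{17}$$

For $p<j\le K$, let $g_j$ be $z^j$ minus its $\langle\cdot,\cdot\rangle_0$-projection on $E$. Then $|g_j-z^j|_1\le C\rho^j$ and $\langle g_j,g_j\rangle_n\le C$. Trying the polynomials $\hat\phi-bg_j$, $b\in\mathbb R$, in the model $P_0\cup\{j\}$ gives
$$\langle g_j,\hat\phi\rangle_n^2\le CD(P_0\cup\{j\}).$$
Since $\langle g_j,\hat\phi-\phi\rangle_0=0$, it follows from (17) that
$$|\langle g_j,\phi\rangle_n|\le C\sqrt{D(P_0\cup\{j\})}+C\tau_K^2 .$$
This inequality also holds when $\tau_p$ is not small, because its left side is bounded.

Write $g_j\psi=\sum_{d\ge1}g_{j,d}z^d$ and set
$$Y_j=\frac1V\int g_j\psi|w|^2=\frac1V\sum_{\substack{s,t\in J\\ s<t}}g_{j,t-s}\,\varepsilon_s\varepsilon_t .$$
We have $\langle g_j,\phi\rangle_n=\int g_j\psi I$, and $\big\|I-|w|^2/V\big\|_1\le C\|r_e\|/\|r\|\le C\sqrt B$. Also $\tau_K^2\le H_K$. Hence, for a constant $C_1$,
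$$|Y_j|\le C_1\Big(\sqrt{D(P_0\cup\{j\})}+H_K+\sqrt B\Big),\qquad p<j\le K. \tag{18}$$

**Step 2. Useful distances.** There are a constant $g_*>0$ and a set of integers $\mathcal D\subseteq[1,n/2]$, with $C^{-1}K\le|\mathcal D|\le K$, such that
$$\max_{p<j\le K}|g_{j,d}|\ge g_*\qquad\text{for all }d\in\mathcal D .$$
Indeed $g_{j,j}=1+O(\rho^j)$, so for $K$ above a constant we take the integers in $(K/4,K/2]$. For the remaining $K$ we take a single fixed $d$ with $g_{p+1,d}\ne0$, which exists because $g_{p+1}\ne0$.

**Step 3. A pair of large innovations.** Let $\lambda=(2\kappa^2)^{2/\alpha}$. By (7),
$$\mathbb P(b<y_t\le\lambda b)\asymp n^{-1}b^{-\alpha/2},\qquad b\ge a^{-2}. \tag{19}$$
Using (8), fix $R$ with $\mathbb P(W>R-2)\le1/2$. Then fix $A\ge1$ with $g_*^2A/(2R^2)>9C_1^2$, and put $v=Au$. We require $u_0$ to be so small that $\lambda v^{1/3}\le1$.

For $s\ne t$, let $E_{s,t}$ be the union of the disjoint events
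$$\{b<y_s\le\lambda b,\ \ v/b<y_t\le\lambda v/b\},\qquad b=\lambda^iv^{2/3}\le v^{1/3},\quad i=0,1,\dots$$
The number of these events is of order $\log(e/v)$, so (19) gives $\mathbb P(E_{s,t})\asymp n^{-2}\ell(u)$. On $E_{s,t}$, both $y_s$ and $y_t$ lie in $(v^{2/3},1]$, and $y_sy_t>v$.

Let $S$ count the pairs $s<t$ in $J$ with $t-s\in\mathcal D$ for which $E_{s,t}$ occurs. Then $\mathbb ES\asymp\mu$. Disjoint pairs give independent events, and a given pair shares an index with at most $4K$ others. Therefore
$$\mathbb ES^2\le\mathbb ES+(\mathbb ES)^2+4K\,\frac\kappa n\,v^{-\alpha/3}\,\mathbb ES\le C\mu .$$
Let $F=\{1\le V\le Ra^2\}$. On $E_{s,t}$ we have $V\ge a^2v^{2/3}\ge1$. The sum of the other $y_i$, $i\in J$, is independent of $E_{s,t}$ and is at most $R-2$ with probability at least $1/2$. Thus $\mathbb E[S\mathbf 1_F]\ge\mathbb ES/2$, and the Cauchy–Schwarz inequality gives
$$\mathbb P(S\ge1,\ F)\ge\frac{(\mathbb E[S\mathbf 1_F])^2}{\mathbb ES^2}\ge C^{-1}\mu .$$

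**Step 4. Conclusion.** The event $\{S\ge1\}\cap F$ belongs to $\mathcal F$. On it, Step 2 provides an $\mathcal F$-measurable $j\in(p,K]$ with
$$\mathbb E[Y_j^2\mid\mathcal F]=\sum_{s<t}g_{j,t-s}^2\frac{\varepsilon_s^2\varepsilon_t^2}{V^2}\ge\frac{g_*^2v}{R^2}.$$
By the inequalities of Bonami and Paley–Zygmund, $Y_j^2$ is at least half its conditional mean with conditional probability at least $C^{-1}$. The choice of $A$ now gives
$$\mathbb P\Big(\max_{p<j\le K}|Y_j|>3C_1\sqrt u,\ \Omega\Big)\ge C^{-1}\mu .$$
On the other hand, Proposition 4 and (13) give
$$\mathbb P(H_K>\sqrt u,\ \Omega)+\mathbb P(B>u,\ \Omega)\le C\frac Kn\,\ell(\sqrt u)+\frac Cnu^{-\alpha/2}\le\frac{C\mu}{\log(e/u)} .$$
None of these constants depends on $u_0$. For $u_0$ small, the second bound is at most half the first, and (18) completes the proof. ∎

## C Proof of Theorem 6

Since $c_n$ is nondecreasing, $\sum_n1/(nc_n)$ and $\sum_k1/c_{2^k}$ converge or diverge together. In the convergent case the result follows from Theorem 2(ii) and the Borel–Cantelli lemma.

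Assume divergence, and put $\bar c_k=1\vee c_{2^k}$. We keep only the large $k$ with $\bar c_k\le k^2$; the sum of $1/\bar c_k$ over these $k$ still diverges. Let $n=2^k$ and $K=\lfloor\eta n/\bar c_k\rfloor$, where $\eta\le1/4$ is a small constant. Note that $K\to\infty$. Let $R$ be large and let $b>R$ be a large multiple of $R$.

Let $A_k$ be the event that there are $s<t$ in $(n/2,3n/4]$ with $K/4\le t-s\le K/2$ such that
$$y_s,y_t\in(b,\lambda b],\qquad\sum_{n/2<i\le n,\ i\ne s,t}y_i\le R .$$
Let $F_k=\{\sum_{i\le n/2}\beta_i'y_i\le R\}$.

**Step 1. On $A_k\cap F_k$ the selection is wrong for large $k$.** Put $r_0=\varepsilon_sz^s+\varepsilon_tz^t$ and $d=t-s$. Since $\beta_s,\beta_t\le C\rho^{n/4}$, we have $\|r-r_0\|^2\le CRa^2$ for large $k$, while $\|r_0\|^2\ge2ba^2$. Hence
$$\big\|I-1-\varrho(z^d+z^{-d})\big\|_1\le C\sqrt{R/b},\qquad \varrho=\frac{\varepsilon_s\varepsilon_t}{\varepsilon_s^2+\varepsilon_t^2},\qquad\frac1{2\lambda}\le|\varrho|\le\frac12 .$$
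The polynomial $\phi(z)(1-\varrho z^d)$ has degree at most $K$ for large $k$, so
$$\frac{\hat\sigma^2(\{1,\dots,K\})}{\|r\|^2}\le\int|1-\varrho z^d|^2I\le1-\varrho^2+C\sqrt{R/b}.$$
Moreover $\tau_p\le C(\rho^d+\sqrt{R/b})$. By (17), if $b/R$ and $k$ are large enough, then $D(\{1,\dots,K\})\ge1/(8\lambda^2)$. Choose $\eta<1/(8\lambda^2C_0)$. By (5),
$$U_n(P_0)-U_n(\{1,\dots,K\})>\eta\ge Kc_n/n,$$
and so $\hat P_n\ne P_0$.

**Step 2. These events occur infinitely often.** Since $b>R$, different pairs $(s,t)$ give disjoint events in the definition of $A_k$. There are at least $C^{-1}nK$ pairs. By (8) and (19),
$$\pi_k:=\mathbb P(A_k)\ge C^{-1}b^{-\alpha}K/n,$$
and therefore $\sum_k\pi_k=\infty$.

The event $F_k$ depends only on the innovations up to time $n/2$, and $A_k$ only on those in $(n/2,n]$. By Lévy's conditional Borel–Cantelli lemma, $A_k\cap F_k$ occurs infinitely often almost surely on the event $\{\sum_k\pi_k\mathbf 1_{F_k}=\infty\}$.

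On the complement of this event,
$$\frac{\sum_{k\le N}\pi_k\mathbf 1_{F_k^c}}{\sum_{k\le N}\pi_k}\longrightarrow1\qquad(N\to\infty).$$
By Fatou's lemma and (8), the complement has probability at most $\sup_k\mathbb P(F_k^c)\le CR^{-\alpha/2}$. Thus $\hat P_{2^k}\ne P_0$ infinitely often with probability at least $1-CR^{-\alpha/2}$. Letting $R\to\infty$ completes the proof. ∎
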